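# The Price of Adaptation in Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online meta-learner should do nearly as well as the best initialization in hindsight, where an initialization is judged after gradient descent has adapted it to each task. The original guarantee of this kind needs strongly convex tasks and a single step short enough to keep the post-adaptation loss convex. We treat any number $k$ of full-size steps. For smooth convex tasks with bounded Hessian trace, which include logistic regression in every dimension, we obtain regret $O((1+\delta\sqrt k)\sqrt T\log T)$ over $T$ tasks. Here $\delta$ measures the mismatch between training and test gradients. With exact gradients, the bound depends on neither the dimension nor the number of steps, although the objective is non-convex. We also prove that every algorithm must pay $\Omega(\delta\sqrt{kT})$. A construction from locally decodable codes shows that the exponent of $k$ is optimal already for robust linear regression.

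## 1 Introduction

The theory of learning an initialization online has followed two routes. The first keeps the objective of MAML (Finn et al., 2017) and restricts adaptation until that objective is convex. Finn et al. (2019) introduced online meta-learning in this way, and left the analysis of several gradient steps as future work. The second route changes the goal, either to a convex upper bound on the loss (Khodak et al., 2019; Denevi et al., 2019) or to stationarity (Zhuang et al., 2020). Neither route tells us how many tasks are needed to match the best initialization when adaptation is allowed to change the model substantially.

As an example, consider a stream of logistic regression tasks on very high-dimensional features. Without adaptation, the regret is $O(\sqrt T)$ whatever the dimension $d$. After $k$ gradient steps, the loss is a composition of $k$ nonlinear maps of the initialization. Exponential weights over a net gives regret $O(\sqrt{dT\log T})$, which says nothing until there are more tasks than parameters. Does adaptation really make learning this expensive?

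**Our contributions:** We show that it does not, and we determine what it costs. For a constant step size, the results are as follows.

- A regularized form of follow the meta leader has regret $O((1+\delta\sqrt k)\sqrt T\log T)$ against the globally best initialization (Theorem 1). We assume neither strong convexity nor a Lipschitz Hessian.
- Additional steps are free when the inner gradients are exact. They remain free in $n$-shot learning up to $k=n^{2/3}$ (Corollary 1).
- Every agent suffers regret $\Omega(\delta\sqrt{kT})$, even if it may replace gradient descent by an arbitrary procedure (Theorem 2). This gives the minimax regret up to $\log T$ whenever $\delta\sqrt k\ge1$.
- For generalized linear models with $n$ training examples and arbitrary test distributions, the minimax regret is $\min\{n,k\}^{1/2+o(1)}\sqrt T$, up to $\log T$ (Theorem 3).

The property that replaces convexity is stability to noise. If Gaussian noise of variance $\sigma^2$ per coordinate is added to the initialization, gradient descent carries it to the output almost unchanged. The noise has squared length about $\sigma^2d$, but the squared change is only $O(\sigma^2k)$.

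These results concern the number of tasks. We do not give a polynomial-time implementation of the online algorithm.

## 2 Foundations

We first fix a running example and recall what is known for a single step.

### 2.1 Few-Shot Learning with Generalized Linear Models

A *generalized linear model* (GLM) assigns to an example $(x,y)$, with $\|x\|\le1$, the loss $\ell(\langle x,w\rangle,y)$. We take $\ell$ to be nonnegative, with $\ell(0,y)\le\Delta$ on training examples. In its first argument it is convex, $1$-Lipschitz and $1$-smooth. Logistic regression is one instance. Another is robust regression, $\ell(s,y)=H(s-y)$, with the Huber function

$$
H(s)=\begin{cases}s^2/2,&|s|\le1,\\ |s|-1/2,&|s|>1.\end{cases}
$$

In *$n$-shot learning*, a task is a distribution over examples. The training loss $\hat f$ and the test loss $f$ are averages over two independent samples of size $n$ from that distribution.

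### 2.2 MAML and Follow the Meta Leader

MAML minimizes the average over tasks of $f(U(w))$, where $U$ runs gradient descent on $\hat f$. Follow the meta leader (FTML) plays, in each round, the MAML solution for the tasks seen so far.

Finn et al. (2019) prove $O(\log T)$ regret for FTML with one step of size $\alpha\le\min\{1/(2\beta),\mu/(8\rho G)\}$. Their losses are $\mu$-strongly convex, $G$-Lipschitz and $\beta$-smooth, with $\rho$-Lipschitz Hessians. The proof proceeds through strong convexity of $f\circ U$, and the permitted step vanishes as $\mu\to0$. Without these restrictions, convexity fails even for a scalar GLM with $f=\hat f$ (Appendix A).

## 3 The Multi-Step Online Meta-Learning Problem

Initializations lie in $\mathcal W=\{w\in\mathbb R^d:\|w\|\le R\}$. Task $t$ is a pair $(f_t,\hat f_t)$ of functions on $\mathbb R^d$. Its update procedure $U_t$ is the $k$-fold iterate of $w\mapsto w-\alpha\nabla\hat f_t(w)$, and its *meta-loss* is $F_t=f_t\circ U_t$. Each round has three stages.

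1. The agent draws $w_t\in\mathcal W$ from a distribution determined by the earlier tasks.
2. The model is adapted to $U_t(w_t)$.
3. The agent pays $F_t(w_t)$ and observes $(f_t,\hat f_t)$.

To include sampled data, we allow the tasks to be independent random pairs with arbitrary, changing laws. An arbitrary deterministic sequence is a special case. We define

$$
\mathrm{Regret}_T=\max_{w\in\mathcal W}\ \mathbb E\sum_{t=1}^T\big(F_t(w_t)-F_t(w)\big).
$$

For a deterministic sequence, this is the regret of Finn et al. (2019), averaged over the agent's randomness.

Our lower bounds also apply to *improper* agents. Such an agent sees $\hat f_t$ and then outputs any point of $\mathbb R^d$ in place of $U_t(w_t)$.

## 4 Algorithm and Analysis

We describe the algorithm, list the assumptions, and then state its guarantees. Throughout, $\xi\sim N(0,I_d)$ is independent of everything else, and $P_\sigma F(w)=\mathbb E_\xi F(w+\sigma\xi)$.

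### 4.1 Follow the Smoothed Meta Leader

The algorithm, FTSML, maintains a distribution over initializations and regularizes it at several noise levels. Given parameters $L\ge G>0$, set

$$
J=\lceil\tfrac12\log_2T\rceil,\qquad \eta=\frac{R}{5L\sqrt T},\qquad \sigma_j=2^{-j}\frac{GR}{L},\qquad \lambda_j=\frac{\sigma_j^2}{\eta}\qquad(0\le j\le J).
$$

After round $t$, split the meta-loss into increments

$$
h_{t,0}=F_t-F_t(0),\qquad h_{t,j}=F_t-P_{\sqrt3\sigma_j}F_t\quad(j\ge1).
$$

Let $\bar h_{t,j}$ be $h_{t,j}$ clipped to $[-\lambda_j,\lambda_j]$, and put $\bar F_t=\sum_jP_{\sigma_j}\bar h_{t,j}$.

Write $\mathcal N_j=N(0,\sigma_j^2I_d)$. For a probability measure $\pi$ on $\mathcal W$, let $\pi^{(j)}=\pi*\mathcal N_j$, and let $\pi(F)$ be the integral of $F$. FTSML draws $w_t$ from the minimizer $\pi_t$ of

$$
\Phi_t(\pi)=\sum_{s<t}\pi(\bar F_s)+\sum_{j=0}^J\lambda_j\,\mathrm{KL}\big(\pi^{(j)}\,\|\,\mathcal N_j\big).\tag{1}
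$$

The noise is used only to choose $\pi_t$. The point played lies in $\mathcal W$, and adaptation is ordinary gradient descent.

### 4.2 Assumptions

**Assumption 1** (Regularity). For all $t$, almost surely:

1. $f_t$ and $\hat f_t$ are convex, $G$-Lipschitz and $\beta$-smooth.
2. Their Hessians, which exist almost everywhere, have trace at most $\tau$.
3. $\hat f_t(0)-\inf\hat f_t\le\Delta$.
4. The gradients of $\hat f_t$ span a space of dimension at most $n$.

**Assumption 2** (Gradient mismatch). For all $t$ and every fixed $w\in\mathbb R^d$,

$$
\mathbb E\,\big\|\nabla f_t(U_t(w))-\nabla\hat f_t(U_t(w))\big\|^2\le\delta^2.
$$

Assumptions 1.4 and 2 only introduce parameters, since $n=d$ and $\delta=2G$ are always valid. A GLM with $n$ training examples satisfies Assumption 1 with $G=\beta=\tau=1$ in every dimension, because the Hessian of one example is $\ell''xx^\top$. Section 5 shows that the trace bound cannot be dropped.

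### 4.3 Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $0<\alpha\le1/\beta$, and $k\ge1$. Let*

$$
D=\min\{\alpha k\tau,\,4n\},\qquad L=G+3\sqrt{\tau(\Delta+GR)}+2\delta\sqrt D.
$$

*Then FTSML satisfies*

$$
\mathrm{Regret}_T\le(4\ln T+13)\,LR\sqrt T.
$$

*Proof.* See Appendix B.4. ∎

The quantity $D$ acts as the number of dimensions that adaptation exposes, and each step adds at most $\alpha\tau$ to it. At the same time, adaptation shrinks the training gradient at the rate $1/\sqrt{\alpha k}$. These two effects cancel, so only the mismatch $\delta$ is multiplied by $\sqrt D$.

**Corollary 1** (Generalized linear models). *For GLM tasks in any dimension and $\alpha\le1$:*

1. *If $f_t=\hat f_t$, then for every $k$,*
$$\mathrm{Regret}_T\le(4\ln T+13)\big(1+3\sqrt{\Delta+R}\big)R\sqrt T.$$
2. *In $n$-shot learning with $\alpha k\le n^{2/3}$,*
$$\mathrm{Regret}_T\le(4\ln T+13)\big(21+3\sqrt{\Delta+R}\big)R\sqrt T.$$
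3. *For arbitrary training sets of size $n$ and arbitrary test distributions,*
$$\mathrm{Regret}_T\le(4\ln T+13)\big(1+3\sqrt{\Delta+R}+8\sqrt{\min\{n,\alpha k\}}\big)R\sqrt T.$$

*Proof.* Parts 1 and 3 are Theorem 1 with $\delta=0$ and $\delta=2$. For part 2, Lemma 4 in Appendix B.5 gives $\delta\le2/\sqrt n+8\alpha k/n$, so $\delta\sqrt D\le10$. ∎

In part 2 the agent sees only samples, and the regret equals the regret in population risk. The range of $k$ includes the usual early stopping time, where $\alpha k$ is of order $\sqrt n$.

The analysis also applies to unmodified MAML.

**Corollary 2** (Batch MAML). *Let $\alpha\le1/\beta$. Suppose each of $M$ tasks, viewed as a deterministic pair, satisfies Assumptions 1 and 2. Let $\hat F=\frac1M\sum_iF_i$.*

1. *If the tasks are i.i.d., a minimizer of $\hat F$ over $\mathcal W$ has expected excess meta-loss at most $2(4\ln M+13)LR/\sqrt M$ on a new task. Hence FTML has regret $O(LR\sqrt T\log T)$ on such a stream.*
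2. *For $0<\epsilon\le GR$, draw $\lceil5e^{4L^2R^2/\epsilon^2}\rceil$ points from $N(0,(\epsilon/2L)^2I_d)$. With probability at least $0.9$, one of them has $\hat F\le\min_{\mathcal W}\hat F+\epsilon$.*

*Proof.* See Appendix B.5. ∎

For fixed $\epsilon$ and $\delta=0$, part 2 matches the global optimum over $\mathcal W$ using a number of evaluations independent of $d$ and $k$. The point it returns may lie outside $\mathcal W$.

Convexity of the tasks is responsible for the mild dependence on $k$. It is not needed for independence of $d$.

**Proposition 1** (Non-convex tasks). *Let $f_t,\hat f_t$ be $G$-Lipschitz and $\beta$-smooth, with Hessians of nuclear norm at most $\tau$. Suppose $\nabla^2\hat f_t\succeq-\nu I$ for some $\nu\ge0$, and $\alpha\le1/\beta$. Put*

$$
G'=Ge^{\nu\alpha k},\qquad L'=G'\big(1+3\alpha k\sqrt{\beta\tau}\big)+\sqrt{\tau G'R}.
$$

*Then FTSML with parameters $(G',L')$ has regret at most $(4\ln T+13)L'R\sqrt T$.*

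*Proof.* See Appendix B.5. ∎

## 5 Lower Bounds

If the training losses are quadratic, then $U_t$ is affine and $F_t$ is convex. Online gradient descent then has regret $O(GR\sqrt T)$ for all $k$ and $\delta$. One might therefore suspect that the term $\delta\sqrt D$ is an artifact of the proof. We show that it is necessary. In this section $G=\beta=1$, $0<\alpha\le1$ and $0<\delta\le2$.

**Theorem 2.** *Let $\tau\ge1$, $\alpha k\ge13$, $T\ge\alpha k\tau(1+R^2)$ and $n=d\ge24T$. For every improper agent, there is a deterministic task sequence satisfying Assumptions 1 and 2 with $\Delta=0$ on which*

$$
\mathrm{Regret}_T\ge\frac{\delta R\sqrt{\alpha k\tau T}}{250}-\tau R^2.
$$

*Proof.* See Appendix C.2. ∎

For large $T$, this matches the last term of Theorem 1 in each of $\delta,R,\alpha,k,\tau$ and $T$, up to $\log T$. Taking $\tau$ to be a small multiple of $T$ shows that without a trace bound the regret is linear in high dimension.

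The training losses in Theorem 2 have exponentially many pieces. A GLM is far simpler, having only $n$ scalar nonlinearities. It is nevertheless almost as hard.

**Theorem 3.** *There are absolute constants $C,C_0$ with the following property. Let $\bar D=\min\{n,\alpha k\}\ge C_0$, let $T\ge\bar D(1+R^2)$, and let $d$ be sufficiently large. For every improper agent, there is a deterministic sequence of Huber regression tasks on which*

$$
\mathrm{Regret}_T\ge\delta R\sqrt{\bar DT}\;e^{-C\sqrt{\log\bar D\,\log\log\bar D}}-R^2.
$$

*Each task has $n$ training examples, and its test distribution is within total variation distance $\delta/2$ of their empirical distribution. Assumptions 1 and 2 hold with $\tau=1$ and $\Delta=0$.*

*Proof.* See Appendix C.3. ∎

In the proof, the best initialization stores the test labels of many tasks as a Reed–Muller codeword. The training set of a task makes gradient descent recover that task's label from many disjoint parts of the codeword at once.

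## 6 Connections to Related Work

**Meta-learning:** The closest work is Finn et al. (2019), whose protocol and comparator we use. Their logarithmic rate is better than ours in the regime where it applies. Fallah et al. (2021) prove generalization bounds under the same strong convexity and step-size conditions. Zhuang et al. (2020) bound a local regret defined by gradient norms. Ji et al. (2022) find stationary points of multi-step MAML with $\alpha=O(1/k)$. Khodak et al. (2019) and Denevi et al. (2019) give efficient methods for long inner loops. Their guarantees compare with upper bounds based on distances to task optima, which can exceed the loss of the best initialization by a constant per task. Saunshi et al. (2020) bound from below the number of examples that convex meta-learning needs within a task, whereas we count tasks. We know of no earlier matching bounds on regret as a function of $k$.

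**Smoothing and chaining:** Gaussian perturbations give dimension-free PAC-Bayes bounds (Langford and Shawe-Taylor, 2002), including Hessian-based bounds for fine-tuning (Ju et al., 2022). Audibert and Bousquet (2007) combine PAC-Bayes with chaining. Asadi and Abbe (2020) regularize by a sum of relative entropies at several scales, and Gaillard and Gerchinovitz (2015) use chaining inside an online algorithm. FTSML builds on these ideas. The ingredient specific to meta-learning is the passage of noise through gradient descent (Lemmas 1 and 2).

**Stability:** Non-expansiveness of convex gradient steps underlies the analysis of Hardt et al. (2016). Applied directly to a Gaussian perturbation, it gives an error of order $\sigma\sqrt d$. Our Lemma 4 is a standard second-moment stability argument, in the style of Bousquet et al. (2020) and Lei (2023).

**Lower-bound constructions:** Theorem 2 uses nearly orthogonal vectors as in Feldman (2016). Decoding Reed–Muller codes along lines is classical (see Yekhanin, 2012). Briët et al. (2019) relate locally decodable codes to the failure of uniform convergence for smooth functions. Theorem 3 implements such a decoder by gradient descent on a convex regression loss.

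## 7 Discussion and Future Work

Competing with the best initialization does not require a convex meta-objective. Under a trace bound, the dimension plays no role, and the number of adaptation steps raises the regret bound only through the mismatch between training and test losses. Two directions remain open.

**Computation.** Equation (1) is a convex program over measures, and the search in Corollary 2 is exponential in $1/\epsilon^2$. It would be useful to identify models for which the same regret is attainable in polynomial time.

**The remaining gaps.** We have not shown that the factor $\log T$, or the part of $L$ that is independent of $k$, is optimal. Our lower bounds also use a shift in the test distribution. We do not know whether sampling noise alone makes adaptation costly when $\alpha k>n^{2/3}$.

## A Robust Regression Example

Take $d=k=\alpha=1$ and $f=\hat f=\frac23H(w)+\frac13H(w-5)$. On $[1,4]$ we have $f'=1/3$, and on $(4,6)$ we have $f''=1/3$. Thus $U(4)=11/3$, and $U'$ drops from $1$ to $2/3$ at $w=4$. The derivative of $f\circ U$ drops there from $1/3$ to $2/9$, so $f\circ U$ is not convex.

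## B Theoretical Analysis

We collect standard facts, prove two lemmas about noise, and then bound the regret.

### B.1 Notation and Standard Properties

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The Gaussian Poincaré inequality states that $\operatorname{Var}F(w+\sigma\xi)\le\sigma^2\,\mathbb E\|\nabla F(w+\sigma\xi)\|^2$ for Lipschitz $F$ (Boucheron et al., 2013, Theorem 3.20).

If $g$ has a Lipschitz gradient, Gaussian integration by parts gives $\frac{d}{d\sigma}P_\sigma g=\sigma P_\sigma(\operatorname{tr}\nabla^2g)$. Hence $|\operatorname{tr}\nabla^2g|\le\tau$ implies

$$
|P_\sigma g-g|\le\tau\sigma^2/2.\tag{2}
$$

Now let $g$ be convex and $\beta$-smooth, with Bregman divergence $\mathcal B(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle\ge0$. Then (Nesterov, 2004, Theorem 2.1.5)

$$
\|\nabla g(y)-\nabla g(x)\|^2\le2\beta\,\mathcal B(y,x).\tag{3}
$$

For $\alpha\le1/\beta$, a gradient step is non-expansive and decreases $g$ by at least $\frac\alpha2\|\nabla g\|^2$. Non-expansiveness, applied to consecutive iterates, shows that gradient norms do not increase. So the $k$-step map $U$ satisfies

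$$
\|\nabla g(U(w))\|^2\le\frac{2\,(g(w)-\inf g)}{\alpha k}.\tag{4}
$$

**Definition 1.** Let $L\ge G$. A random function $F$ on $\mathbb R^d$ is *$(G,L)$-noise stable* if it is $G$-Lipschitz and

$$
\|F(w+\sigma\xi)-F(w)\|_{L^2}\le L\sigma\qquad\text{for all }w\in\mathcal W,\quad 0<\sigma\le GR/L.
$$

### B.2 Gradient Descent Transmits Noise

**Lemma 1.** *Let $\hat f$ be a fixed function satisfying Assumption 1, and let $\alpha\le1/\beta$. For all $w\in\mathbb R^d$ and $\sigma>0$,*

$$
\mathbb E\,\|U(w+\sigma\xi)-U(w)-\sigma\xi\|^2\le\sigma^2D.
$$

*Proof.* Put $z=\sigma\xi$. Let $x_i$ and $y_i$ be the iterates started at $w$ and $w+z$. Set

$$
e_i=y_i-x_i-z,\qquad q_i=\nabla\hat f(y_i)-\nabla\hat f(x_i).
$$

Then $e_0=0$ and $e_{i+1}=e_i-\alpha q_i$. The three-point identity for the Bregman divergence of $\hat f$ reads

$$
\langle q_i,e_i\rangle=\mathcal B(x_i+z,y_i)+\mathcal B(y_i,x_i)-\mathcal B(x_i+z,x_i).
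$$

The first term on the right is nonnegative. By (3), $\alpha^2\|q_i\|^2\le2\alpha\mathcal B(y_i,x_i)$. Therefore

$$
\|e_{i+1}\|^2=\|e_i\|^2-2\alpha\langle q_i,e_i\rangle+\alpha^2\|q_i\|^2\le\|e_i\|^2+2\alpha\,\mathcal B(x_i+z,x_i).
$$

The point $x_i$ does not depend on $z$. So $\mathbb E\,\mathcal B(x_i+z,x_i)=P_\sigma\hat f(x_i)-\hat f(x_i)\le\tau\sigma^2/2$ by (2). Summing over $i$ gives $\mathbb E\|e_k\|^2\le\sigma^2\alpha k\tau$.

Next, let $\Pi$ be the orthogonal projection onto the span of the gradients of $\hat f$. Since $\hat f$ is invariant under translations orthogonal to this span, $e_k=U(w+\Pi z)-U(w)-\Pi z$. Thus $\|e_k\|\le2\|\Pi z\|$, and $\mathbb E\|e_k\|^2\le4n\sigma^2$. ∎

### B.3 The Meta-Loss Is Noise Stable

**Lemma 2.** *Under the hypotheses of Theorem 1, each $F_t$ is $(G,L)$-noise stable.*

*Proof.* Drop the index $t$. The function $F$ is $G$-Lipschitz because $U$ is non-expansive. Fix $w\in\mathcal W$ and $\sigma\le GR/L$. Since $L^2\ge\tau GR$, we have $\tau\sigma^2\le GR$.

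Condition on the task, and write $x=U(w)$, $y=U(w+\sigma\xi)$ and $e=y-x-\sigma\xi$. Convexity of $f$ gives

$$
\langle\nabla f(x),\sigma\xi+e\rangle\le f(y)-f(x)\le f(x+\sigma\xi)-f(x)+\langle\nabla f(y),e\rangle.
$$

Average over $\xi$, and apply (2), Cauchy–Schwarz and Lemma 1:

$$
|P_\sigma F(w)-F(w)|\le\frac{\tau\sigma^2}{2}+\sigma\sqrt D\,\Big(\|\nabla f(x)\|^2+\mathbb E_\xi\|\nabla f(y)\|^2\Big)^{1/2}.\tag{5}
$$

Both $\hat f(w)$ and $P_\sigma\hat f(w)$ are at most $\inf\hat f+\Delta+\frac32GR$. Now average over the task as well. Use (4), and use Assumption 2 for each fixed $\xi$. This gives

$$
\max\big\{\|\nabla f(x)\|_{L^2},\ \|\nabla f(y)\|_{L^2}\big\}\le\delta+\sqrt{\frac{2\Delta+3GR}{\alpha k}}.
$$

Substitute into (5) and use $D\le\alpha k\tau$:

$$
\|P_\sigma F(w)-F(w)\|_{L^2}\le\sigma\Big(\tfrac12\sqrt{\tau GR}+\sqrt{\tau(4\Delta+6GR)}+\delta\sqrt{2D}\Big)\le\sigma(L-G).
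$$

The last step uses $\frac12+\sqrt6<3$. Finally, the Poincaré inequality gives $\|F(w+\sigma\xi)-P_\sigma F(w)\|_{L^2}\le G\sigma$. Adding the two bounds proves the lemma. ∎

### B.4 Main Theorem

Theorem 1 follows from Lemma 2 and the next lemma.

**Lemma 3.** *On any independent sequence of $(G,L)$-noise stable losses, FTSML has regret at most $(4\ln T+13)LR\sqrt T$.*

*Proof.* **Step 1: approximation.** We claim that for every $w\in\mathcal W$ and every $j$,

$$
\mathbb E\,h_{t,j}(w+\sigma_j\xi)^2\le9L^2\sigma_j^2=9\eta L^2\lambda_j.\tag{6}
$$

For $j=0$, the $L^2$ norm is at most $L\sigma_0+GR=2L\sigma_0$. For $j\ge1$, let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, the norm is at most that of

$$
F_t(w+\sigma_j\xi)-F_t(w+\sigma_j\xi+\sqrt3\sigma_j\xi').
$$

The two noise levels are $\sigma_j$ and $2\sigma_j\le\sigma_0$. Comparing both terms with $F_t(w)$ gives the bound $3L\sigma_j$, which proves (6).

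For $j\ge1$ we have $P_{\sigma_j}h_{t,j}=P_{\sigma_j}F_t-P_{\sigma_{j-1}}F_t$. Hence

$$
\sum_{j=0}^JP_{\sigma_j}h_{t,j}=P_{\sigma_J}F_t-F_t(0).
$$

Clipping a number $h$ to $[-\lambda,\lambda]$ changes it by at most $h^2/(4\lambda)$. So (6) and noise stability at level $\sigma_J$ give

$$
\mathbb E\,\big|F_t(w)-F_t(0)-\bar F_t(w)\big|\le L\sigma_J+\tfrac94(J+1)\eta L^2.\tag{7}
$$

Since $w_t$ is independent of $F_t$, both (6) and (7) also hold at $w=w_t$.

**Step 2: the regularized leader.** The probability measures on $\mathcal W$ form a weakly compact convex set. On it, $\Phi_t$ is finite, lower semicontinuous and strictly convex, so $\pi_t$ exists and is unique. We claim that for every $\pi$,

$$
\Phi_t(\pi)\ge\Phi_t(\pi_t)+\sum_j\lambda_j\mathrm{KL}\big(\pi^{(j)}\|\pi_t^{(j)}\big).\tag{8}
$$

For a mixture $q_\epsilon=(1-\epsilon)q_0+\epsilon q_1$, expanding the logarithms shows that

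$$
(1-\epsilon)\mathrm{KL}(q_0\|\mathcal N_j)+\epsilon\,\mathrm{KL}(q_1\|\mathcal N_j)=\mathrm{KL}(q_\epsilon\|\mathcal N_j)+(1-\epsilon)\mathrm{KL}(q_0\|q_\epsilon)+\epsilon\,\mathrm{KL}(q_1\|q_\epsilon).
$$

Apply this with $q_0=\pi_t^{(j)}$ and $q_1=\pi^{(j)}$. Put $\pi_\epsilon=(1-\epsilon)\pi_t+\epsilon\pi$. Since $\Phi_t(\pi_\epsilon)\ge\Phi_t(\pi_t)$, dividing by $\epsilon$ gives

$$
\Phi_t(\pi)-\Phi_t(\pi_t)\ge\sum_j\lambda_j\mathrm{KL}\big(\pi^{(j)}\|\pi_\epsilon^{(j)}\big).
$$

Let $\epsilon\to0$ and use lower semicontinuity to obtain (8).

Now apply (8) to $\pi_{t+1}$:

$$
\begin{aligned}
\Phi_{t+1}(\pi_{t+1})-\Phi_t(\pi_t)
&\ge\sum_j\Big[\pi_{t+1}^{(j)}(\bar h_{t,j})+\lambda_j\mathrm{KL}\big(\pi_{t+1}^{(j)}\|\pi_t^{(j)}\big)\Big]\\
&\overset{(a)}\ge-\sum_j\lambda_j\ln\pi_t^{(j)}\big(e^{-\bar h_{t,j}/\lambda_j}\big)\\
&\overset{(b)}\ge\pi_t(\bar F_t)-\sum_j\pi_t^{(j)}(h_{t,j}^2)/\lambda_j.
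\end{aligned}
$$

Here (a) is the Gibbs variational principle. Step (b) uses $e^{-u}\le1-u+u^2$ for $|u|\le1$, followed by $\ln(1+u)\le u$.

We have $\Phi_1\ge0$. Evaluating $\Phi_{T+1}$ at the point mass on $w\in\mathcal W$ gives

$$
\Phi_{T+1}(\pi_{T+1})\le\sum_t\bar F_t(w)+\frac{(J+1)R^2}{2\eta}.
$$

Summing the increments and using (6), we obtain

$$
\mathbb E\sum_t\big(\bar F_t(w_t)-\bar F_t(w)\big)\le(J+1)\Big(\frac{R^2}{2\eta}+9\eta L^2T\Big).
$$

**Step 3: conclusion.** Apply (7) at $w_t$ and at $w$. Since $\sigma_J\le R/\sqrt T$,

$$
\mathrm{Regret}_T\le(J+1)\Big(\frac{R^2}{2\eta}+\frac{27}2\eta L^2T\Big)+2LR\sqrt T=\big(5.2(J+1)+2\big)LR\sqrt T.
$$

As $J+1\le\frac12\log_2T+2$, the coefficient is at most $4\ln T+13$. ∎

### B.5 Consequences

**Lemma 4.** *In $n$-shot learning with a GLM and $\alpha\le1$, Assumption 2 holds with $\delta=2/\sqrt n+8\alpha k/n$.*

*Proof.* Fix $w$. Let $f^{\rm pop}$ be the population risk and $\ell_i$ the loss of the $i$th training example. The test sample is independent of $U(w)$, so

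$$
\|(\nabla f-\nabla f^{\rm pop})(U(w))\|_{L^2}\le1/\sqrt n.
$$

Replacing one training example changes each gradient step by at most $2\alpha/n$. By non-expansiveness, it changes $U(w)$ by at most $\kappa=2\alpha k/n$.

Put $X_i=(\nabla f^{\rm pop}-\nabla\ell_i)(U(w))$. Define $\bar X_i$ in the same way, except that $U$ is computed with example $i$ replaced by an independent copy, and we average over that copy. Let $\mathbb E_i$ denote averaging over example $i$. Then

$$
\|X_i-\bar X_i\|\le2\kappa,\qquad\mathbb E_i\bar X_i=0,\qquad\mathbb E\|\bar X_i\|^2\le1,\qquad\|\bar X_i-\mathbb E_j\bar X_i\|\le2\kappa\quad(j\ne i).
$$

For $i\ne j$, the centering gives

$$
\mathbb E\langle\bar X_i,\bar X_j\rangle=\mathbb E\langle\bar X_i-\mathbb E_j\bar X_i,\ \bar X_j-\mathbb E_i\bar X_j\rangle\le4\kappa^2.
$$

Hence $\|\frac1n\sum_iX_i\|_{L^2}\le1/\sqrt n+4\kappa$. Adding the error of the test sample finishes the proof. ∎

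*Proof of Corollary 2.* For part 1, let $\varepsilon_i$ be independent uniform signs. Conditionally on the tasks and the signs, each $-\varepsilon_iF_i$ is noise stable. Running FTSML on these losses, Lemma 3 gives

$$
\max_{w\in\mathcal W}\sum_i\varepsilon_iF_i(w)\le(4\ln M+13)LR\sqrt M+\sum_i\varepsilon_i\pi_i(F_i).
$$

The last sum has mean zero over the signs, since $\pi_i$ does not depend on $\varepsilon_i$. By symmetrization, the expected excess risk is at most $2/M$ times the expectation of the left side. Summing over $M<T$ gives the claim for FTML.

For part 2, $\hat F$ is noise stable by the triangle inequality. Let $w^*$ minimize it over $\mathcal W$. Put $\sigma=\epsilon/(2L)$ and $A=\{\hat F\le\hat F(w^*)+\epsilon\}$. By Markov's inequality, $A$ has probability at least $3/4$ under $N(w^*,\sigma^2I)$.

The density of this law with respect to $N(0,\sigma^2I)$ has second moment at most $e^{R^2/\sigma^2}$. By Cauchy–Schwarz, each draw lands in $A$ with probability at least $\frac9{16}e^{-R^2/\sigma^2}$. All draws miss $A$ with probability at most $e^{-45/16}<0.1$. ∎

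*Proof of Proposition 1.* A gradient step is $(1+\alpha\nu)$-Lipschitz, so $F$ is $G'$-Lipschitz. In the notation of Lemma 1, comparing the steps from $y_i$ and from $x_i+z$ gives

$$
\|e_{i+1}\|\le(1+\alpha\nu)\|e_i\|+\alpha\|\nabla\hat f(x_i+z)-\nabla\hat f(x_i)\|.
$$

Since $\|\nabla^2\hat f\|_F^2\le\beta\tau$, the Poincaré inequality bounds the total variance of the last difference by $\beta\tau\sigma^2$. Its mean is $\nabla g(x_i)$, where $g=P_\sigma\hat f-\hat f$. This function is $2\beta$-smooth and is bounded as in (2), so

$$
\|\nabla g\|^2\le4\beta(g-\inf g)\le4\beta\tau\sigma^2.
$$

Hence $\|e_k\|_{L^2}\le\alpha ke^{\nu\alpha k}\sigma\sqrt{5\beta\tau}$. It follows that

$$
|P_\sigma F(w)-F(w)|\le\tau\sigma^2/2+G'\alpha k\sigma\sqrt{5\beta\tau}.
$$

For $\sigma\le G'R/L'$ we have $\tau\sigma\le\sqrt{\tau G'R}$. Adding the Poincaré term $G'\sigma$ shows that $F$ is $(G',L')$-noise stable. Apply Lemma 3. ∎

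## C Proofs of the Lower Bounds

### C.1 From Decoding to Regret

Write $U_g$ for $k$ gradient steps on $g$.

**Definition 2.** A *$(K,\gamma)$-decoder at scale $r$* consists of the following objects in a common Euclidean space:

- convex, $1$-Lipschitz, $1$-smooth functions $g_1,\dots,g_K$, each minimized at $0$ and with Hessian trace at most $\tau$;
- vectors $v_1,\dots,v_K$ of norm at most $1$;
- points $w_b$ of norm at most $r$, one for each $b\in\{0,1\}^K$.

For all $a$ and $b$, they must satisfy

$$
\langle v_a,U_{g_a}(w_b)\rangle=\gamma r\,b_a,\qquad\sum_{a=1}^K\big(g_a(w_b)-g_a(0)\big)\le\tau r^2.
$$

Non-expansiveness forces $\gamma\le1$.

**Lemma 5.** *Let $\tau\ge1$, and suppose a $(K,\gamma)$-decoder exists at every scale $r\le1$. If $T\ge\max\{K,2KR^2\}$, then every improper agent has*

$$
\mathrm{Regret}_T\ge\delta\gamma R\sqrt{KT}/6-\tau R^2
$$

*on some deterministic sequence satisfying Assumptions 1 and 2 with $\Delta=0$. The sequence uses $\lfloor T/K\rfloor$ orthogonal copies of the decoder's space.*

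*Proof.* Let $B=\lfloor T/K\rfloor\ge T/(2K)$ and $r=R/\sqrt B\le1$. Write $w=(w^1,\dots,w^B)$. Draw $b^1,\dots,b^B$ independently and uniformly from $\{0,1\}^K$.

Use one round for each pair $(i,a)$, and zero losses in the remaining rounds. In round $(i,a)$, put $y=2b^i_a-1$ and

$$
\hat f(w)=g_a(w^i),\qquad f(w)=\Big(1-\frac\delta2\Big)\hat f(w)+\frac\delta2H\big(\langle v_a,w^i\rangle-(R+1)y\big).
$$

Assumption 1 holds, and $\|\nabla f-\nabla\hat f\|\le\delta$ everywhere.

The agent's output in this round is independent of $y$. Since $H(s)\ge|s|-\frac12$, its expected Huber term is at least $R+\frac12$. Its training loss is at least $g_a(0)$.

Compare with $w^*=(w_{b^1},\dots,w_{b^B})\in\mathcal W$. After adaptation, its prediction is $\gamma rb_a^i\in[0,R]$. Its Huber term therefore equals $R+\frac12-y\gamma rb^i_a$, which has mean $R+\frac12-\gamma r/2$. Its training loss after adaptation is at most $g_a(w_{b^i})$.

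Summing over rounds, the regret averaged over the bits is at least

$$
BK\delta\gamma r/4-B\tau r^2\ge\delta\gamma R\sqrt{KT}/(4\sqrt2)-\tau R^2.
$$

Some fixed choice of the bits attains at least this value. ∎

### C.2 Proof of Theorem 2

Let $m=\lfloor\alpha k\tau\rfloor\ge13$ and $K=\lfloor(m-1)/12\rfloor$. Then $K\ge m/24\ge\alpha k\tau/26$.

There are unit vectors $z_b\in\mathbb R^{m-1}$, indexed by $b\in\{0,1\}^K$, with pairwise inner products at most $1/2$. Indeed, a pair of independent normalized sign vectors violates this with probability at most $e^{-(m-1)/8}$, and $4^K<e^{(m-1)/8}$.

Fix $r\le1$. In $\mathbb R^{m-1}\times\mathbb R$, set $w_b=(rz_b,0)$, $v_a=(0,1)$, and

$$
C_a=\big\{(u,s):\ \langle z_b,u\rangle-s\le r/2\ \text{ for all }b\text{ with }b_a=1\big\},\qquad g_a=\frac{H(\operatorname{dist}(\cdot,C_a))}{\alpha k}.
$$

The function $H\circ\operatorname{dist}(\cdot,C_a)$ is the Moreau envelope of the distance to a convex set. It is therefore convex, $1$-Lipschitz and $1$-smooth. So $g_a$ has Hessian trace at most $m/(\alpha k)\le\tau$. It is minimized at $0\in C_a$.

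Within distance $1$ of $C_a$, a gradient step moves a point a fraction $1/k$ of the way to its projection on $C_a$. The projection itself does not change.

If $b_a=0$, then $w_b\in C_a$, and it does not move.

If $b_a=1$, the projection of $w_b$ onto the halfspace indexed by $b$ is $(3rz_b/4,\,r/4)$. This point satisfies the other constraints, so it is the projection onto $C_a$. Its distance from $w_b$ is $r/\sqrt8$.

In both cases,

$$
\langle v_a,U_{g_a}(w_b)\rangle=\gamma rb_a,\qquad\gamma=\frac{1-(1-1/k)^k}{4}\ge\frac18.
$$

Also $\sum_ag_a(w_b)\le Kr^2/(16\alpha k)\le\tau r^2$. We have a $(K,\gamma)$-decoder, and Lemma 5 uses at most $mT/K\le24T$ dimensions. Since $48\sqrt{26}<250$, the theorem follows. ∎

### C.3 Proof of Theorem 3

**The code.** Let $p\ge3$ be a prime and $m\ge1$ an integer with $4p^{m+1}\le\bar D$. Put

$$
s=\lfloor(p-2)/m\rfloor+1\ge p/(2m),\qquad\mathcal A=\{0,\dots,s-1\}^m\subset\mathbb F_p^m,\qquad K=s^m.
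$$

For $b\in\{0,1\}^{\mathcal A}$, let $\psi_b$ be the polynomial over $\mathbb F_p$, of degree less than $s$ in each variable, that agrees with $b$ on $\mathcal A$. Its total degree is at most $p-2$. Since $\sum_{u\in\mathbb F_p}u^i=0$ for $0\le i\le p-2$, the values of $\psi_b$ on any line sum to zero.

Identify $\mathbb F_p$ with the integers $0,\dots,p-1$. For a line $\Lambda$ through $a\in\mathcal A$, define the integer

$$
Z_\Lambda=\sum_{u\in\Lambda\setminus\{a\}}\psi_b(u).
$$

Then $0\le Z_\Lambda\le Q:=p^2-1$ and $Z_\Lambda\equiv-b_a\pmod p$. So $\phi(Z_\Lambda)=b_a$, where $\phi(Z)=\mathbf 1[p\nmid Z]$.

Set $c_0=1$ and $c_j=\phi(j+1)-2\phi(j)+\phi(j-1)$ for $1\le j<Q$. Then $|c_j|\le2$. For integers $0\le Z\le Q$,

$$
\sum_{j<Q}c_j(Z-j)_+=\phi(Z),\qquad\sum_{j<Q}c_j=\phi(Q)-\phi(Q-1)=0.\tag{9}
$$

**The initializations.** Index coordinates by $(u,j)\in\mathbb F_p^m\times\{0,\dots,Q-1\}$. Given $a$, and a line $\Lambda$ through it, let $x_{\Lambda,j}$ be the indicator vector of $(\Lambda\setminus\{a\})\times\{j\}$, divided by $\sqrt{p-1}$.

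Distinct lines through $a$ meet only at $a$, so for fixed $a$ these vectors are orthonormal. Their number is $N=Q(p^m-1)/(p-1)$, and

$$
K\le Qp^{m-1}\le N\le2p^{m+1}\le\bar D/2.
$$

For $r\le1$, set $\epsilon=r/(p^2\sqrt N)$ and $w_b(u,j)=\epsilon\sqrt{p-1}\,\psi_b(u)$. Then

$$
\|w_b\|^2\le\epsilon^2p^{m+3}Q\le r^2,\qquad\langle x_{\Lambda,j},w_b\rangle=\epsilon Z_\Lambda\in[0,1].
$$

**The training sets.** For each $(\Lambda,j)$, task $a$ contains $\lfloor n/(2N)\rfloor$ copies of each of the examples

$$
(x_{\Lambda,j},\,1+\epsilon j)\qquad\text{and}\qquad(x_{\Lambda,j},\,-1).
$$

Pad the set to size $n$ with the example $(0,0)$, and let $g_a$ be the average Huber loss. Each displayed example has the same total weight $\omega\in[\frac1{4N},\frac1{2N}]$.

The function $g_a$ is separable in the orthonormal coordinates $\zeta=\langle x_{\Lambda,j},w\rangle$. For $\zeta\in[0,1]$, the corresponding partial derivative is

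$$
\omega\big[H'(\zeta-1-\epsilon j)+H'(\zeta+1)\big]=\omega(\zeta-\epsilon j)_+.
$$

In particular, $0$ minimizes $g_a$, and $\sum_a(g_a(w_b)-g_a(0))\le K\omega r^2/2\le r^2$.

Gradient descent keeps $\zeta$ in $[0,1]$. After $k$ steps it sends $\zeta$ to $\zeta-\theta(\zeta-\epsilon j)_+$, where

$$
\theta=1-(1-\alpha\omega)^k\ge1-e^{-\alpha k/(4N)}\ge1-e^{-1/2}>\tfrac13.
$$

**The test vectors.** Let $v_a=-\frac1{2\sqrt N}\sum_{\Lambda,j}c_jx_{\Lambda,j}$, which has norm at most $1$. There are $N/Q$ lines through $a$, so (9) gives

$$
\langle v_a,U_{g_a}(w_b)\rangle=-\frac{\epsilon}{2\sqrt N}\sum_{\Lambda,j}c_j\big[Z_\Lambda-\theta(Z_\Lambda-j)_+\big]=\frac{\theta r}{2Qp^2}\,b_a.
$$

This is a $(K,\gamma)$-decoder with $\tau=1$ and $\gamma\ge1/(6p^4)$.

**The parameters.** Take $m=\lceil\sqrt{\log\bar D/\log\log\bar D}\,\rceil$ and $X=(\bar D/4)^{1/(m+1)}$. For large $\bar D$, Bertrand's postulate gives a prime $p\ge3$ in $[X/2,X]$. Then

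$$
\gamma^2K\ge\frac{p^{m+1}}{36\,p^9(2m)^m}\ge\frac{\bar D}{288\,p^9(4m)^m}\ge\bar D\,e^{-O(\sqrt{\log\bar D\,\log\log\bar D})}.
$$

Apply Lemma 5. Each resulting test loss is the Huber risk of a mixture that puts weight $1-\delta/2$ on the training set and weight $\delta/2$ on one further example. The tasks therefore have the stated form, and the bound follows. ∎
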